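\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,mathtools,amssymb}
\usepackage[round]{natbib}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\newcommand{\vd}{\boldsymbol{\delta}}
\newcommand{\dL}{\Delta\mathcal{L}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Curvature of Expectation from One Identity:\\
A Short Proof of the Glass Loss Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient of a rectified network jumps whenever a unit switches on or off.
Duersch, Catanach, Safonov, and Wendt treat these jumps as random and bound the
expected increase in loss by a $3/2$ power of the displacement, with constant
$\sqrt{2/(3\pi)}$. Their proof rests on Lyapunov's central limit theorem.

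We prove the same bound by calculus, without finding the distribution of the loss.
One identity for the absolute value, an explicit case of Stein's equation, supplies
the constant, and resampling one jump controls the remainder.
The proof takes less than a page and cites no theorem.
It holds under weaker assumptions and gives an error term for any finite number of jumps.
We also show that the bound can fail when the jumps are rare and large,
and we recover the accompanying optimal kernel and sample distribution in a few lines.
\end{abstract}

\section{Introduction}

We give an elementary proof of the \textit{curvature of expectation} bound of
\citet[Theorem~4]{duersch2024}. We regard this as the main theorem of their paper,
since it gives the paper its title and supplies the new term in their quasi-Newton step.

Suppose that parameters move by $\vd\in\mathbb{R}^d$, and that random jumps add variance
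to the $k$th gradient coordinate at a rate $\rho_k\ge0$ per unit length.
The theorem concerns the resulting change in loss, $\dL(\vd)$, in the limit of many jumps.
It says that the worst case occurs when a floor reflects every decrease, and that
\begin{align}
\label{eq:target}
\E[\dL(\vd)]\le\sqrt{\frac{2}{3\pi}}\,\sum_{k=1}^d\rho_k^{1/2}|\delta_k|^{3/2}.
\end{align}

A first attempt shows where the difficulty lies.
The unreflected change in coordinate $k$ has variance $\rho_k|\delta_k|^3/3$,
so the Cauchy--Schwarz inequality already gives the exponent $3/2$.
However, it gives the constant $1/\sqrt3\approx0.577$ in place of
$\sqrt{2/(3\pi)}\approx0.461$.
The original proof gains the missing factor $\sqrt{2/\pi}$ by identifying
the whole limiting distribution as Gaussian, and then uses a single moment of it.
\textit{It is easier to compute that moment directly.}

\paragraph{Contributions}
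Our argument writes $|x|$ as the constant $\sqrt{2/\pi}$ plus a term whose mean is
nearly zero on any normalized sum of small independent centered jumps. We provide:
\begin{enumerate}
\item a self-contained proof of \Cref{eq:target}, including the worst-case floor,
the sharpness of the constant, and an error term for finitely many jumps,
\item an example showing that the jumps cannot be arbitrary, and
\item a joint proof of the optimal kernel and optimal density theorems of
\citet{duersch2024} that avoids the calculus of variations.
\end{enumerate}

\Cref{sec:related} credits the ideas we use, and \Cref{sec:derivations} states the results.
\Cref{sec:methods} compares the argument with other routes, and \Cref{sec:summary} concludes.
All proofs appear in \Cref{sec:proofs}.

\section{Related Work}
\label{sec:related}

The only earlier proof of \Cref{eq:target} that we know is that of \citet{duersch2024}.
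They place $n$ independent jumps at equal spacing, integrate the gradient,
compute the limiting variance, apply Lyapunov's theorem, and reflect the resulting Gaussian.
We keep their model and replace the probabilistic part of their argument.

\paragraph{Random Walks in Networks}
Similar models describe how a network depends on its input.
\Citet{balduzzi2017} show that the derivative of a shallow random rectified network,
suitably reparametrized, converges to Brownian motion.
\Citet{chen2018} identify such networks with integrated random walks.

\paragraph{Stein's Method}
The idea of estimating an expectation by comparing $\E[Wf(W)]$ with $\E[f'(W)]$,
one summand at a time, is due to \citet{stein1972}; see \citet{ross2011} for a survey.
Our resampling step is the calculation behind the zero-bias coupling of \citet{goldstein1997}.
\Citet{goldstein2009} uses that coupling to prove the Lindeberg--Feller theorem,
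and \citet{goldstein2010} uses it to bound the error for all Lipschitz test functions
when third moments are finite.

\paragraph{The Absolute Value in the Literature}
The closest technical work is that of \citet{yu2026}, on a small-coefficient form of
Khintchine's inequality. Yu solves Stein's equation for $|x|$ in terms of the Mills ratio
and bounds the derivatives of the solution through an inequality and an asymptotic
expansion for that ratio. Our auxiliary function is the same solution, up to sign.
We write it using the classical Laplace integral for the Mills ratio,
which makes the two estimates we need immediate.
\Citet{zhang2026} apply Stein's method to convex test functions, including $|x|$,
in online optimization. They use the sign of $f'$ to discard a variance deficit, as we do.
These ingredients are known. Our contribution is to combine them into a short and
complete proof of the glass loss bound.

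\section{Derivations}
\label{sec:derivations}

We first write out the model that \citet{duersch2024} specify in their proof.
As coordinate $k$ moves by $\delta_k$, its gradient jumps at the locations
$j\delta_k/n$, $j=1,\dots,n$. The jumps are i.i.d.\ and centered, and their variances
add up to $\rho_k|\delta_k|$. We can therefore write them as
\[
\gamma_k^{(j)}=\sqrt{\rho_k|\delta_k|/n}\;\xi_k^{(j)},
\]
where the $\xi_k^{(j)}$ are independent copies of a variable $\xi_k$ with mean zero and
variance one. The law of $\xi_k$ may depend on $n$.
Each jump acts over the distance that remains, so the unreflected change in loss is
\begin{align}
\label{eq:free}
\Delta_k=\delta_k\sum_{j=1}^n\Bigl(1-\frac jn\Bigr)\gamma_k^{(j)}.
\end{align}
As in the original, this is the glass contribution alone.
The initial gradient and the Hessian enter the loss through separate terms.

A floor at the initial loss reflects $\Delta_k$ to $|\Delta_k|$.
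To compare floors, we apply the same reflection at any depth $b_k\in[0,\infty]$,
where $b_k=\infty$ means no floor. Adding the coordinates gives
\begin{align}
\label{eq:floor}
\dL_n(\vd)=\sum_{k=1}^d\max(\Delta_k,\,-\Delta_k-2b_k).
\end{align}

For the limit $n\to\infty$, we call the jumps \textit{small} if they satisfy
Lindeberg's condition,
\begin{align}
\label{eq:small}
\E\bigl[\xi_k^2\,\mathbf{1}\{|\xi_k|>\eta\sqrt n\}\bigr]\to0
\quad\text{for all $k$ and all $\eta>0$.}
\end{align}
This holds whenever the law of $\xi_k$ does not depend on $n$.
It also holds whenever the original proof applies.
Indeed, Lyapunov's condition for \Cref{eq:free} reads $n^{-r/2}\E|\xi_k|^{2+r}\to0$
for some $r>0$, and the expectation in \Cref{eq:small} is at most $\eta^{-r}$ times
this quantity.

\begin{theorem}[Glass Loss Bound]
\label{thm:main}
For every outcome of the jumps, $\dL_n(\vd)$ is greatest when all $b_k=0$. Set
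\[
\sigma_k=\sqrt{\rho_k|\delta_k|^3/3},\qquad
\alpha=\sqrt{3/n},\qquad
\varepsilon_k=\alpha+\E\bigl[\xi_k^2\min(1,\alpha|\xi_k|)\bigr].
\]
For every $n$, every jump law, and every choice of floors,
\begin{align}
\label{eq:finite}
\E[\dL_n(\vd)]\le\sum_{k=1}^d\Bigl(\sqrt{2/\pi}+\varepsilon_k\Bigr)\sigma_k.
\end{align}
If the jumps are small, then each $\varepsilon_k\to0$, so that
\begin{align}
\label{eq:limit}
\limsup_{n\to\infty}\E[\dL_n(\vd)]
\le\sqrt{\frac{2}{3\pi}}\,\sum_{k=1}^d\rho_k^{1/2}|\delta_k|^{3/2}.
\end{align}
If also all $b_k=0$, then $\E[\dL_n(\vd)]$ converges to the right-hand side.
\end{theorem}

\Cref{eq:limit} is the bound in \Cref{eq:target}.
One may instead take a limit in distribution of each $\Delta_k$ first and reflect afterward.
The same bound then follows from Fatou's lemma applied to $|\Delta_k|$.

The original statement lists no condition on the size of the jumps,
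although its proof uses one. The next result shows that some condition is needed.

\begin{theorem}[Failure for Rare Jumps]
\label{thm:rare}
Let $d=1$, $\rho_1=\delta_1=1$, and $b_1=0$.
There are i.i.d.\ centered jumps of variance $1/n$ for which
\[
\liminf_{n\to\infty}\E[\dL_n]\ge\frac{61}{48e}>0.467>\sqrt{\frac{2}{3\pi}}.
\]
\end{theorem}

To use \Cref{thm:main}, one must estimate the densities $\rho_k$.
\Citet{duersch2024} do this by estimating the diagonal of a matrix from random
matrix-vector products, as in \citet{hutchinson1990} and \citet{bekas2007}.
Their Theorems~2 and~3 find the best kernel and the best sample law by two variational
arguments. Both results follow from the familiar completed square of weighted least
squares, together with Jensen's inequality.

\begin{theorem}[Optimal Kernel and Density]
\label{thm:kernel}
Let $\vd$ have i.i.d.\ coordinates with mean zero and variance one, and let
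$\boldsymbol{y}=\boldsymbol{M}\vd$ for a fixed matrix $\boldsymbol{M}$.
Fix $i$ with $m=M_{ii}\ne0$, and write $\sum_{j\ne i}M_{ij}^2=\omega^2m^2$ and $x=\delta_i$.
Among unbiased estimators of $m$ of the form $\kappa(x)y_i$, the variance is least for
\[
\kappa^*(x)=\frac{x}{C(x^2+\omega^2)}
\quad\text{where}\quad
C=\E\left[\frac{x^2}{x^2+\omega^2}\right],
\]
with the convention $0/0=0$.
The Rademacher law minimizes this least variance, uniquely if $\omega\ne0$,
and it gives $\kappa^*(x)=x$.
\end{theorem}

If $m=0$, the same scaling hypothesis forces $y_i=0$, and every kernel is exact.

\section{Methods and Examples}
\label{sec:methods}

The proof of \Cref{thm:main} rests on the identity
\begin{align}
\label{eq:identity}
|x|=\sqrt{2/\pi}+xf(x)-f'(x),
\end{align}
for an explicit $f$ whose derivative takes values in $[0,1]$ and is $1$-Lipschitz.
If $W$ is a sum of small independent centered terms, then $\E[Wf(W)]$ is close to
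$\Var(W)\E[f'(W)]$. When $\Var(W)\le1$, the last term of \Cref{eq:identity} absorbs
this quantity and leaves the constant.

\paragraph{Finitely Many Jumps}
Since $\varepsilon_k\le\sqrt{3/n}\,(1+\E|\xi_k|^3)$, bounded third moments give a
relative error of order $n^{-1/2}$ in \Cref{eq:finite}.
For jumps of equal size and random sign, $\varepsilon_k\le2\sqrt{3/n}$.

\paragraph{A Shared Floor}
The statement of Theorem~5 in \citet{duersch2024} uses the smaller expression
$\sigma\sqrt{2/\pi}$, where $\sigma^2=\sum_k\sigma_k^2$.
This corresponds to reflecting the total change once, with independent coordinates.
Our proof covers that case as well. For $\sigma>0$, the sum $\sum_k\Delta_k/\sigma$ has
weights $\pm\alpha(1-j/n)\sigma_k/\sigma$, which are at most $\alpha$ in magnitude and
have the same sum of squares as those of a single coordinate.
Resampling each jump from its own law gives
$\E|\sum_k\Delta_k|\le(\sqrt{2/\pi}+\max_k\varepsilon_k)\sigma$.

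\paragraph{Method Comparisons}
The original proof is also brief on the page, but Lyapunov's theorem carries its difficulty.
The usual proof of that theorem expands characteristic functions, takes the limit of
their product, and applies L\'evy's continuity theorem.
Convergence of the expected loss then requires uniform integrability.
A Fourier formula for absolute moments \citep{vonbahr1965} avoids the last two steps,
but it still needs the product limit and a passage to the limit under an integral.
The standard form of Stein's method avoids Fourier analysis, but it needs bounds on the
solutions of a differential equation for a whole class of test functions
\citep[Lemma~2.5]{ross2011}.

The proof below has none of these steps.
It uses the fundamental theorem of calculus, independence, and three elementary
Gaussian integrals. The only limit it takes is that of an explicit error term.

\section{Summary}
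\label{sec:summary}

We proved the glass loss bound, with its sharp constant, from one identity and one
resampling step. The exponent $3/2$ comes from scaling, the factor $1/\sqrt3$ from
$\int_0^1t^2\,dt$, and the factor $\sqrt{2/\pi}$ from a boundary term.
The argument covers every jump law to which the original proof applies,
as well as every fixed standardized law of finite variance.
Like the original, it takes independent centered jumps and the diagonal approximation
as hypotheses, and it does not assess how well they describe a trained network.

\appendix
\section{Proofs}
\label[appendix]{sec:proofs}

\paragraph{Proof of \Cref{thm:main}}
The $k$th term of \Cref{eq:floor} is nonincreasing in $b_k$ and equals $|\Delta_k|$ at $b_k=0$.
This proves the first claim and leaves us to estimate $\E|\Delta_k|$.
Dropping the index $k$, we have $|\Delta|=\sigma|W|$, where
\[
W=\sum_{j=1}^na_j\xi^{(j)}
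\quad\text{and}\quad
a_j=\alpha\Bigl(1-\frac jn\Bigr)\in[0,\alpha].
\]
The number $A=\sum_ja_j^2$ is a lower Riemann sum for $\int_0^13t^2\,dt$,
and $A+3/n$ is the upper sum. Hence $0\le1-A\le3/n$.

\textit{The identity.}
Let $c=\sqrt{2/\pi}$ and $q(s)=ce^{-s^2/2}$, so that $q$, $sq$, and $s^2q$ have
integrals $1$, $c$, and $1$ over $(0,\infty)$. Define
\[
f(x)=\sign(x)\int_0^\infty\bigl(1-e^{-|x|s}\bigr)q(s)\,ds,
\quad\text{so that}\quad
f'(x)=\int_0^\infty se^{-|x|s}q(s)\,ds.
\]
The three integrals give $|f|\le1$, $0\le f'\le1$, and $|f'(x)-f'(y)|\le|x-y|$, respectively.
\Cref{eq:identity} holds because
\[
|x|-xf(x)+f'(x)=\int_0^\infty(|x|+s)e^{-|x|s}q(s)\,ds
=\Bigl[-e^{-|x|s}q(s)\Bigr]_{s=0}^{\infty}=c.
\]

\textit{Resampling one jump.}
Let $W_j=W-a_j\xi^{(j)}$, and let $\xi$ be a copy of $\xi^{(j)}$ that is independent
of all the jumps. Since $\E[\xi f(W_j)]=0$,
\[
\E\bigl[\xi^{(j)}f(W)\bigr]
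=\E\bigl[\xi\bigl(f(W_j+a_j\xi)-f(W_j)\bigr)\bigr]
=a_j\int_0^1\E\bigl[\xi^2f'(W_j+ta_j\xi)\bigr]\,dt.
\]
Comparing both values with $f'(W_j)$ gives
$|f'(W_j+ta_j\xi)-f'(W)|\le\min(1,\alpha|\xi|)+\alpha|\xi^{(j)}|$.
As $\E[\xi^2|\xi^{(j)}|]=\E|\xi^{(j)}|\le1$, the last integral is therefore within
$\varepsilon$ of $\E[\xi^2f'(W)]=\E[f'(W)]$.
Multiplying by $a_j$ and summing over $j$ shows that $\E[Wf(W)]$ is within
$A\varepsilon\le\varepsilon$ of $A\E[f'(W)]$. By \Cref{eq:identity},
\[
\bigl|\,\E|W|-c+(1-A)\E[f'(W)]\,\bigr|\le\varepsilon,
\quad\text{and so}\quad
c-\varepsilon-\frac3n\le\E|W|\le c+\varepsilon.
\]
The upper bound gives \Cref{eq:finite}. Finally, for every $\eta>0$,
\[
\varepsilon\le\alpha+\sqrt3\,\eta+\E\bigl[\xi^2\,\mathbf{1}\{|\xi|>\eta\sqrt n\}\bigr].
\]
Thus small jumps give $\varepsilon\to0$ and $\E|W|\to c$,
which proves the remaining claims.\done

\paragraph{Proof of \Cref{thm:rare}}
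For $n\ge2$, let $B_1,\dots,B_n$ be independent Bernoulli variables with mean $1/n$.
The jumps $\gamma^{(j)}=(B_j-1/n)/\sqrt{1-1/n}$ are centered and have variance $1/n$.
The sum $S=\sum_j(1-j/n)B_j$ has mean $\mu_n=(n-1)/(2n)$, and
\[
\E[\dL_n]\ge\E|S-\mu_n|=2\E[(\mu_n-S)_+].
\]
For fixed $r$, the probability that exactly $r$ of the $B_j$ equal one tends to $e^{-1}/r!$.
Given this event, their indices form a uniformly random set of size $r$.
The conditional mean of $(\mu_n-S)_+$ therefore converges, as a Riemann sum, to
\[
\int_{[0,1]^r}\Bigl(\frac12-u_1-\dots-u_r\Bigr)_+du=\frac{2^{-(r+1)}}{(r+1)!}.
\]
Keeping only $r=0,1,2$ gives
$\liminf\E[\dL_n]\ge\frac2e\bigl(\frac12+\frac18+\frac1{96}\bigr)=\frac{61}{48e}$.\done

\paragraph{Proof of \Cref{thm:kernel}}
Put $w=x^2+\omega^2$. Independence gives $\E[y_i\mid x]=mx$ and $\E[y_i^2\mid x]=m^2w$.
An estimator of finite variance is thus unbiased exactly when $\E[\kappa x]=1$,
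and $\kappa^*$ has this property.
Since $\kappa^*w=x/C$, every such $\kappa$ satisfies
$\E[\kappa\kappa^*w]=\E[(\kappa^*)^2w]=1/C$. Hence
\[
m^{-2}\Var(\kappa y_i)=\E[\kappa^2w]-1=C^{-1}-1+\E\bigl[(\kappa-\kappa^*)^2w\bigr],
\]
which is least at $\kappa=\kappa^*$. It remains to maximize $C$.
If $\omega\ne0$, then $t\mapsto t/(t+\omega^2)$ is strictly concave on $[0,\infty)$.
Jensen's inequality gives $C\le1/(1+\omega^2)$, with equality exactly when $x^2=1$
almost surely. As $x$ is centered, this is the Rademacher law.
If $\omega=0$, then $C\le1$, and the Rademacher law again attains the bound.
Substituting $x^2=1$ and $C=1/(1+\omega^2)$ gives $\kappa^*(x)=x$.\done

\end{document}
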